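# WHEN DO STATIC SCORES IDENTIFY THE BETTER REWARD MODEL FOR EVERY REFERENCE POLICY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reward models (RMs) are often ranked on static scores before anyone has chosen the policy to be trained against them. The better RM can depend on that policy and on how far it is optimized. We ask when it depends on neither. For any finite response bank on which the candidates have no tied scores, we give a necessary and sufficient condition for one RM to yield at least as much target utility as another, from every reference policy and at every matched KL distance. The condition is a list of explicit inequalities, each on at most four responses. In its basic case, a ratio of two score gaps of the better RM must lie between the corresponding ratios of the other RM and the target. If one inequality fails, then at every sufficiently small KL distance some reference policy favors the other RM. This can happen even to an RM that is better correlated with the target under every full-support reference. We also compute the range of utility differences that the scores leave open. On $N$ equally weighted prompts, linear programs give both endpoints to within $2/N$ times the target range.

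## 1 INTRODUCTION

A released RM may be used to train many language models under many KL budgets. A benchmark that recommends one RM over another therefore makes a claim about training runs it has not seen. Such claims can fail. Similar accuracy does not imply similar policies (Wen et al., 2025), and different initial policies can favor different RMs (Razin et al., 2025).

Anonymous (2026) treats RM selection as an identification problem. That work fixes the reference policy, observes some candidate scores, and derives sufficient conditions for a comparison to hold at a specified KL distance. It also shows that reweighting responses can reverse the initial comparison. We study the complementary problem, in which the scores are known but the reference policy and KL distance are not. This gives an order on RMs in the spirit of Blackwell's (1953) order on experiments: one RM dominates another if it is never the worse choice.

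**RQ1: Which scores guarantee that one RM is never worse?** We give an exact test (Theorem 3.1). It compares ratios of score gaps, requires no policy optimization, and does not depend on the prompt weights. Restricting attention to small KL distances does not let any additional pair of RMs pass.

**RQ2: Is it enough to be better correlated with the target under every reference?** No, although correlation decides the small-KL comparison at each fixed reference. As the KL distance $\rho$ tends to zero, the worst-case loss has exactly three possible behaviors. It is of order $\sqrt\rho$, of order $\rho$, or zero at every distance (Theorem 4.1). Correlation detects the first case but not the second.

**RQ3: How much can the comparison vary when the test fails?** Linear programs in the static scores give the identified interval, up to twice the contribution of one prompt (Theorem 4.2). They are exact when every prompt has two responses.

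All results concern exact KL-regularized optimization, and we report no experiments. Appendix A contains the proofs and Appendix B discusses related work.

## 2 Preliminaries and problem setup

### 2.1 Response banks and score gaps

A response bank has finitely many prompts $x$, with weights $w_x>0$ summing to one. Each prompt has a finite set of at least two responses. We observe two candidates $r_1,r_2$ and a target $r_G$ on the whole bank. Throughout, neither candidate ties two responses to the same prompt. The target may have ties, and $B_G(x)$ denotes its range at $x$.

A *pair* $q=(y\to y')$ is an ordered pair of distinct responses to one prompt. It starts at $y$ and ends at $y'$, and $-q$ is its reverse. Its gaps are

$$a_q=r_1(x,y')-r_1(x,y),\qquad b_q=r_2(x,y')-r_2(x,y),\qquad g_q=r_G(x,y')-r_G(x,y). \tag{1}$$

The pair is *agreed* if $a_q,b_q>0$ and *disputed* if $a_q<0<b_q$. Exactly one of $q$ and $-q$ has one of these types.

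### 2.2 Matched-KL optimization from an unknown reference

We follow the notation of Anonymous (2026). A reference policy $\pi_0$ assigns a distribution over responses to each prompt. Optimizing $r$ at strength $t>0$ gives

$$\pi_t^r(y\mid x)\propto\pi_0(y\mid x)e^{tr(x,y)},\qquad \rho_r(t)=\mathbb E_xD_{\rm KL}(\pi_t^r\,\|\,\pi_0),\qquad G_t(r)=\mathbb E_{\pi_t^r}[r_G]-\mathbb E_{\pi_0}[r_G]. \tag{2}$$

Write $M_t(r)=\mathbb E_x\operatorname{Cov}_{\pi_t^r}(r_G,r)$ and $\mathrm{RV}_t(r)=\mathbb E_x\operatorname{Var}_{\pi_t^r}(r)$. Differentiation gives $G_t'=M_t$ and $\rho_r'(t)=t\,\mathrm{RV}_t$. For either candidate, $\rho_r$ is therefore strictly increasing unless $\pi_0$ is deterministic at every prompt.

When $\rho_r(t)=\rho$, write $G_\rho(r)$ for $G_t(r)$. A distance $\rho>0$ is *attainable* if both candidates reach it at finite strengths. Define

$$\Delta G_\rho=G_\rho(r_2)-G_\rho(r_1),\qquad W(\rho)=\sup_{\pi_0}\,(-\Delta G_\rho)_+ . \tag{3}$$

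The supremum is over references for which $\rho$ is attainable, and is zero if there are none. Thus $W(\rho)$ is the worst-case loss from selecting $r_2$. We say that $r_2$ *dominates* $r_1$ if $W(\rho)=0$ for every $\rho>0$.

References may assign zero probability to some responses. Requiring full support leaves $W$ unchanged (Appendix A.1).

## 3 From static scores to reference-free identification

### 3.1 The gap-ratio test

Take an agreed pair $p$ as a unit of measurement. The two candidates assign another pair $q$ the sizes

$$\alpha=\frac{a_q}{a_p},\qquad \beta=\frac{b_q}{b_p}. \tag{4}$$

These ratios are unchanged by positive rescaling and by prompt-wise shifts of either candidate.

Table 1: The gap-ratio test. Conditions T1–T3 range over all agreed pairs $p$ and all pairs $q$ with $\alpha<\beta$. Disjoint pairs within one prompt are not compared.

| Condition | Applies when | Requirement |
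|---|---|---|
| T0 | $q$ is disputed | $g_q\ge0$ |
| T1 | $p$ and $q$ belong to different prompts | $g_q\ge\gamma g_p$ for $\gamma\in\{\alpha,\ \beta\}$ |
| T2 | $q$ starts at a response of $p$ | $g_q\ge\gamma g_p$ for $\gamma\in\{\frac{\alpha+\beta}2,\ \beta\}$ |
| T3 | $q$ ends at a response of $p$ | $g_q\ge\gamma g_p$ for $\gamma\in\{\alpha,\ \frac{\alpha+\beta}2\}$ |

**Theorem 3.1** (Exact characterization of dominance)**.** *The following are equivalent.*

1. *The scores satisfy T0–T3.*
2. *$\Delta G_\rho\ge0$ for every reference policy and every attainable $\rho$.*
3. *$\liminf_{\rho\downarrow0}W(\rho)/\rho=0$.*

When $g_p>0$, condition T1 says that

$$\frac{a_q}{a_p}<\frac{b_q}{b_p}\quad\Longrightarrow\quad\frac{b_q}{b_p}\le\frac{g_q}{g_p}. \tag{5}$$

Applying it to $-q$ gives the same implication with both inequalities reversed. Wherever the candidates' ratios differ, $r_2$ must depart from $r_1$ toward the target without passing it.

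The test is linear in $r_G$. If the target is only known to lie in a polyhedron, one linear program per inequality decides whether dominance holds for all admissible targets.

### 3.2 Why gap ratios decide the comparison

Suppose the candidates reach the same KL distance at strengths $t$ and $u$. The second policy is obtained from the first by moving probability along pairs, and these moves have zero total KL cost. Lemma A.1 shows that the cost per unit moved along $q$ lies between $ta_q$ and $ub_q$. The reference decides where in this range it falls.

When $ta_p$ is close to $ub_p$, the cost on $p$ is essentially fixed. One unit moved along $q$ is then exchanged for between $\alpha$ and $\beta$ units along $p$. The test asks whether the target accepts that exchange.

Different prompts have independent reference probabilities, so both extreme rates can be approached. Within a prompt the costs are linked, and part of the range can be unavailable. The main step of the proof shows that T0, T2 and T3 cover every exchange that remains.

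### 3.3 Examples

**Dominance beyond linear mixing.** The reward $r_2=r_1+\lambda r_G$ with $\lambda>0$ dominates $r_1$, because each policy maximizes its own reward at its KL distance. The test also finds dominance without a linear relation. Let every prompt have two responses, with target gap $g_x>0$ and candidate gaps $a_x=g_x^3$ and $b_x=g_x^2$. Only T1 applies. With $s=g_q/g_p$, the ratio $\beta=s|s|$ lies between $\alpha=s^3$ and $s$, so $r_2$ dominates.

**Repeating a prompt can destroy dominance.** Consider one prompt with

$$r_1=(2,0,1),\qquad r_2=(-4,0,1),\qquad r_G=(-\kappa,0,1). \tag{6}$$

The last two responses form the only agreed pair. The two disputed pairs end on it and have $(\alpha,\beta)=(-2,4)$ and $(-1,5)$. By T0 and T3, $r_2$ dominates exactly when $\kappa\ge1$.

Now add a second prompt with identical scores, whose reference probabilities may differ. Condition T1 raises the threshold to $\kappa\ge4$. Dominance on every prompt separately therefore does not imply dominance under a shared KL budget.

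## 4 From local comparisons to worst-case loss

### 4.1 What correlation leaves unresolved

At a fixed reference, $G_\rho(r)=\sqrt{2\rho}\,M_{\rm KL}(r)+O(\rho)$, where $M_{\rm KL}=M_0/\sqrt{\mathrm{RV}_0}$ (Anonymous, 2026, Theorem A.4). Comparing $M_{\rm KL}$ amounts to comparing correlations between prompt-centered candidate and target scores. Define the worst correlation deficit

$$S=\sup_{\pi_0}\,\big(M_{\rm KL}(r_1)-M_{\rm KL}(r_2)\big)_+, \tag{7}$$

where deterministic references are excluded. Let $B_i$ be the largest within-prompt range of $r_i$. Set $L_1=\max_q|g_q/a_q|$ and $L_2=\max_q|g_q/b_q|$.

**Theorem 4.1** (Three rates of worst-case loss)**.** *For every $\rho>0$,*

$$\big|W(\rho)-S\sqrt{2\rho}\big|\le13(L_1B_1+L_2B_2)\,\rho. \tag{8}$$

*Exactly one of the following holds.*

1. *$S>0$, and $W(\rho)\sim S\sqrt{2\rho}$ as $\rho\downarrow0$.*
2. *$S=0$, the gap-ratio test fails, and $W(\rho)=\Theta(\rho)$ as $\rho\downarrow0$.*
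3. *The test holds, and $W(\rho)=0$ for every $\rho$.*

**The second case occurs with perfectly accurate RMs.** Take two prompts with two responses each. Let their gaps be

$$g=(1,1),\qquad a=(2,1),\qquad b=(1,1+\varepsilon),\qquad 0<\varepsilon\le\tfrac12 . \tag{9}$$

Let $v_x$ be $w_x$ times the product of the two reference probabilities at $x$. A candidate with positive gaps $(s_1,s_2)$ has $M_{\rm KL}>0$ and

$$M_{\rm KL}^2=v_1+v_2-\frac{v_1v_2(s_1-s_2)^2}{v_1s_1^2+v_2s_2^2}. \tag{10}$$

The subtracted term is $v_1v_2/(4v_1+v_2)$ for $r_1$ and at most $v_1v_2/(4v_1+4v_2)$ for $r_2$. Hence $S=0$, and $r_2$ is strictly better correlated under every full-support reference. However, T1 fails when $p$ is the first pair and $q$ is the second, since $\alpha=\frac12$, $\beta=1+\varepsilon$ and $g_q<\beta g_p$.

For each full-support reference, $r_2$ wins at all sufficiently small distances. For each sufficiently small distance, some full-support reference makes it lose. This remains true however small $\varepsilon$ is.

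**Comparison at a common strength.** The distinction arises from matching KL. If $M_0(r_2)\ge M_0(r_1)$ under every reference, then $G_t(r_2)\ge G_t(r_1)$ for every reference and every $t$ (Appendix A.6).

### 4.2 The identified interval

Let $W^*=\sup_\rho W(\rho)$. For $c>0$, let $E_c=\{q:cb_q>a_q\}$, and let $P_c$ consist of the weights $\mu\in\mathbb R_{\ge0}^{E_c}$ satisfying

$$\sum_{q\text{ at }x}\mu_q\le w_x\ \text{ for every }x,\qquad \mu\cdot a\le0\le\mu\cdot b. \tag{11}$$

The weight $\mu_q$ represents probability moved along $q$. The last two inequalities say that each candidate prefers its own policy. Define

$$\Lambda=\max_{c>0}\ \max_{\mu\in P_c}\,(-\mu\cdot g),\qquad \delta=2\max_x w_xB_G(x). \tag{12}$$

The set $E_c$ changes only at the ratios $a_p/b_p$ of agreed pairs, and at such a ratio it is contained in the neighboring sets. With $n$ agreed pairs, at most $n+1$ linear programs compute $\Lambda$.

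**Theorem 4.2** (Identified interval under an unknown reference)**.** *We have*

$$\Lambda-\delta\le W^*\le\Lambda. \tag{13}$$

*If every prompt has two responses, then $W^*=\Lambda$. The values of $\Delta G_\rho$ over all references and attainable distances have closure $[-W^*,\widetilde W^*]$, where $\widetilde W^*$ is defined by exchanging the candidates.*

On $N$ equally weighted prompts, $\delta=2\max_xB_G(x)/N$, whatever the number of responses or the scale of the candidates. Some error term is necessary. In Equation 6 with $\kappa=1$, we have $W^*=0$. But weight $\frac15$ on the disputed pair with $b_q=4$ and weight $\frac45$ on the reversed agreed pair give $\Lambda\ge\frac35$.

**Corollary 4.3** (Worst-case regret of one RM)**.** *Suppose $r_G$ has no within-prompt ties and take $r_1=r_G$. Then*

$$\Lambda=\min_{\lambda\ge0}\ \mathbb E_x\operatorname{osc}_y\big(r_G(x,y)-\lambda r_2(x,y)\big), \tag{14}$$

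*where $\operatorname{osc}$ denotes maximum minus minimum.*

Up to $\delta$, the largest loss from optimizing an RM in place of the target is thus the mean range of its error after the best rescaling.

**Other optimizers.** The bound $\Lambda$ also holds for Best-of-$n$ selection and for a class of other matched-divergence optimizers (Appendix A.6). By Theorem 4.2, none of them has a worst-case loss more than $\delta$ above that of matched KL.

## 5 Conclusion

Static scores guarantee an RM comparison for every reference policy and KL distance exactly when they pass the gap-ratio test. The test is demanding, and neither better correlation nor a small KL budget can replace it. When it fails, the same scores still determine the worst-case loss up to a term that vanishes with the largest prompt weight. These guarantees cover responses in the bank, and the extremal references can be nearly deterministic. Tied candidate scores, references restricted to a neighborhood of a known policy, and the exact value of $W(\rho)$ at a fixed distance are not treated here.

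## A Proofs and constructions

We identify a pair $q=(y\to y')$ with the vector on the bank that equals $-1$ at $y$, equals $1$ at $y'$, and vanishes elsewhere. For any function $\psi$, its gap is $\psi_q=\langle q,\psi\rangle$.

### A.1 The KL cost of moving probability

Define

$$F(z)=ze^z-e^z+1,\qquad \varphi(z)=\frac z{1-e^{-z}}-1,\qquad m(z,z')=z+\varphi(z'-z), \tag{15}$$

with $\varphi(0)=0$. Direct calculation gives

$$F(z')-F(z)=(e^{z'}-e^z)\,m(z,z'),\qquad \varphi'(z)=\frac12+\frac{\sinh z-z}{2(\cosh z-1)}. \tag{16}$$

In particular, $m$ is symmetric. For $z>0$, we have $0<\sinh z-z<\cosh z-1$, because $e^{-z}>1-z$. The last fraction in Equation 16 is odd and tends to zero at the origin. Also, $\varphi(z)-z_+=|z|/(e^{|z|}-1)-1$. Hence

$$0<\varphi'<1,\qquad \varphi'(0)=\tfrac12,\qquad \varphi'(z)\le\tfrac12\ \text{ for }z\le0,\qquad |\varphi(z)-z_+|\le1. \tag{17}$$

Fix a reference and strengths $t,u>0$. Put $\pi_1=\pi_t^{r_1}$ and $\pi_2=\pi_u^{r_2}$. On the reference support, define

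$$\ell_i=\log(\pi_i/\pi_0),\qquad h=\ell_2-\ell_1,\qquad \xi=m(\ell_1,\ell_2),\qquad \nu=w_x(\pi_2-\pi_1). \tag{18}$$

The utility difference is $\langle\nu,r_G\rangle$. Call a pair *crossing* if it starts where $h<0$ and ends where $h>0$.

**Lemma A.1** (Cost of crossing pairs)**.**

*(a) $\rho_{r_2}(u)-\rho_{r_1}(t)=\langle\nu,\xi\rangle$.*

*(b) Every crossing pair satisfies $ta_q<\xi_q<ub_q$.*

*(c) $\nu$ is a nonnegative combination of crossing pairs, with total weight at most $w_x$ at prompt $x$.*

*Proof.* At each prompt, $D_{\rm KL}(\pi_i\|\pi_0)=\mathbb E_{\pi_0}F(\ell_i)$, so Equation 16 gives (a). For any pair $q=(y\to y')$ in the support,

$$h_q=ub_q-ta_q,\qquad \xi_q=ta_q+\varphi(h(y'))-\varphi(h(y)). \tag{19}$$

Thus $0<\varphi'<1$ gives (b). Finally, $\nu$ has the sign of $h$. At each prompt its positive and negative parts have equal mass, at most $w_x$. Transporting the negative part to the positive part gives (c). ∎

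**Continuity and full support.** The functions $\rho_r(t)$ and $G_t(r)$ are jointly continuous in $(\pi_0,t)$, including at references with zero entries. If $\rho_r(t)=\rho>0$, then $\rho_r(t-\epsilon)<\rho<\rho_r(t+\epsilon)$ for small $\epsilon>0$. These inequalities persist under small changes of $\pi_0$ and $\rho$. Attainability is therefore an open condition, and $\Delta G_\rho$ is continuous where defined. Since full-support references are dense, they give the same $W$.

**Exchange symmetry.** Replacing $(r_1,r_2,r_G)$ by $(r_2,r_1,-r_G)$ preserves $\Delta G_\rho$ and $\xi$, and negates $\nu$ and $h$. It also preserves the test. The inequality indexed by $(p,q,\gamma)$ becomes the one indexed by $(p,-q,-\gamma)$, with T2 and T3 exchanged, and T0 for $q$ becomes T0 for $-q$. Likewise, Equations 11–12 are preserved after reversing all pairs and replacing $c$ by $1/c$.

### A.2 Sufficiency of the gap-ratio test

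Assume T0–T3 and $\rho_{r_1}(t)=\rho_{r_2}(u)$. We show that $\langle\nu,r_G\rangle\ge0$.

**Reduction to at most four responses.** Let $\mathcal C$ be the cone of vectors $\eta$ that vanish outside the support of $\nu$, satisfy $\eta h\ge0$ pointwise, sum to zero at every prompt, and satisfy $\langle\eta,\xi\rangle=0$. By Lemma A.1(a), $\nu\in\mathcal C$. The cone is polyhedral and lies in an orthant, so it is generated by its extreme rays. It suffices to prove $\langle\eta,r_G\rangle\ge0$ when $\eta$ spans such a ray.

Suppose the support of $\eta$ has $n$ responses and meets $k$ prompts. By extremality, the $k+1$ defining equations have a one-dimensional solution space on this support. Hence $n\le k+2$. The zero sums force $n\ge2k$. The support therefore consists of two or three responses to one prompt, or two responses to each of two prompts.

Like $\nu$, the vector $\eta$ is a nonnegative combination of crossing pairs in its support. Lemma A.1(b) and $\langle\eta,\xi\rangle=0$ give

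$$\langle\eta,r_1\rangle<0<\langle\eta,r_2\rangle. \tag{20}$$

If the support contains no agreed pair, each of these crossing pairs has $a_qb_q<0$ and $ta_q<ub_q$. Each is then disputed, and T0 proves the claim.

Otherwise, fix an agreed pair $p=(y_0\to y_1)$ in the support. By Equation 20, $\eta$ is not a multiple of $p$. After positive rescaling we can write

$$\eta=q-Rp. \tag{21}$$

If the support meets two prompts, $q$ is the crossing pair at the other prompt. If it is a triple $\{v,y_0,y_1\}$, exchange symmetry lets us assume $\eta(v)<0$, and we take $q=(v\to y_0)$. In both cases Equation 20 says that $\alpha<R<\beta$.

We must show that $R$ belongs to the interval

$$J=\{\gamma\in\mathbb R:g_q\ge\gamma g_p\}. \tag{22}$$

**Case 1: two prompts.** Condition T1 gives $\alpha,\beta\in J$, so $R\in J$.

**Case 2: a triple with at least two agreed pairs.** Condition T3 gives $\alpha\in J$. We show that $\beta\in J$.

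Since $\alpha\ne\beta$, the functions $1,r_1,r_2$ are linearly independent on the triple. Write $r_G=\lambda_2r_2-\lambda_1r_1+\text{constant}$ there. For any agreed pair $p'$ and any pair $q'$ in the triple, with ratios $\alpha'<\beta'$,

$$g_{q'}-\beta'g_{p'}=\lambda_1a_{p'}(\beta'-\alpha'). \tag{23}$$

Any one instance of T2 in the triple therefore gives $\lambda_1\ge0$. Equation 23 for $(p,q)$ then gives $\beta\in J$.

To find an instance, choose agreed pairs $p_1,p_2$ with a common start or a common end. This is possible because, if two agreed pairs form a directed path, the pair joining its endpoints is also agreed. By linear independence we may label them so that $a_{p_1}/b_{p_1}<a_{p_2}/b_{p_2}$. With a common start, $(p',q')=(p_2,p_1)$ is an instance of T2. With a common end, $(p',q')=(p_1,-p_2)$ is one.

**Case 3: a triple with exactly one agreed pair.** The candidates order both $q$ and $q+p=(v\to y_1)$ differently. Thus $\alpha\beta<0$ and $(\alpha+1)(\beta+1)<0$. Since $\alpha<\beta$, we obtain $\alpha<-1$ and $\beta>0$.

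In particular, $q$ is disputed. Conditions T0 and T3 put $\alpha$, $0$ and $(\alpha+\beta)/2$ in $J$. If $R\le0$, we are done. Suppose $R>0$. We show that $R<(\alpha+\beta)/2$.

The signs of $\eta$ give $h(v)<0$ and $h(y_1)<0<h(y_0)$. Put $T=ta_p$ and $U=ub_p$. Lemma A.1(b), applied to the crossing pair $-p$, gives

$$0<U<\xi_p<T. \tag{24}$$

Moreover, $h(y_1)-h(v)=(\beta+1)U-(\alpha+1)T>0$. Both values of $h$ are negative, so $\varphi'\le\frac12$ between them. Equation 19 yields

$$\xi_{q+p}\le\frac{(\alpha+1)T+(\beta+1)U}{2}<\Big(\frac{\alpha+\beta}2+1\Big)U, \tag{25}$$

where the second inequality uses $\alpha+1<0$ and $T>U$. On the other hand, $\langle\eta,\xi\rangle=0$ gives

$$\xi_{q+p}=(R+1)\xi_p>(R+1)U. \tag{26}$$

Hence $R<(\alpha+\beta)/2$, so $R\in J$. This proves that statement 1 of Theorem 3.1 implies statement 2. ∎

### A.3 Necessity of the gap-ratio test

Statement 2 immediately implies statement 3. It remains to show that a failed test gives $\liminf_{\rho\downarrow0}W(\rho)/\rho>0$.

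**Lemma A.2** (Rare-response construction)**.** *Choose a base response for every prompt. Let $q_j$ be distinct pairs starting at base responses. Suppose $t,u,\omega_j>0$ satisfy*

$$K:=\sum_j\omega_jF(ta_{q_j})=\sum_j\omega_jF(ub_{q_j}),\qquad \Gamma:=\sum_j\omega_j\big(e^{ub_{q_j}}-e^{ta_{q_j}}\big)g_{q_j}<0. \tag{27}$$

*Then $\liminf_{\rho\downarrow0}W(\rho)/\rho\ge-\Gamma/K>0$.*

*Proof.* Give the end of $q_j$ reference probability $\epsilon\omega_j/w_x$, where $x$ is its prompt. Put all remaining probability on the base responses. Uniformly for bounded $s$,

$$\rho_{r_1}(s)=\epsilon\sum_j\omega_jF(sa_{q_j})+O(\epsilon^2),\qquad G_s(r_1)=\epsilon\sum_j\omega_j(e^{sa_{q_j}}-1)g_{q_j}+O(\epsilon^2). \tag{28}$$

The same formulas hold for $r_2$ with $b$ in place of $a$. For $a\ne0$, the function $s\mapsto F(sa)$ vanishes at zero and has derivative $sa^2e^{sa}>0$ for $s>0$. Thus $K>0$, the distance $\rho=\epsilon K$ is attainable for all small $\epsilon$, and the matched strengths tend to $t$ and $u$. It follows that $\Delta G_\rho/\rho\to\Gamma/K$. ∎

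**Failure of T0.** Let $q$ be disputed with $g_q<0$. Fix $t>0$ and choose $u>0$ with $F(ub_q)=F(ta_q)$. Such a $u$ exists because $F$ maps $(0,\infty)$ onto itself. Since $ub_q>0>ta_q$, Lemma A.2 applies to the single pair $q$.

**Failure of T1, T2 or T3.** Assume that T0 holds, but $g_q<\gamma g_p$ for a listed choice of $(p,q,\gamma)$. Then $\gamma\ne0$. Indeed, $\alpha$ and $\beta$ are nonzero, and a zero midpoint would make $q$ a disputed pair violating T0.

Choose the base response at the prompt of $q$ as follows:

- the start of $q$, if $\gamma=\beta$;
- the end of $q$, if $\gamma=\alpha$;
- the response shared with $p$, if $\gamma$ is the midpoint.

When $p$ is at the same prompt, Table 1 ensures that this base is the shared response. Otherwise, take either response of $p$ as the base of its prompt.

For $f\in\{p,q\}$, choose $s_f\in\{1,-1\}$ so that $s_ff$ starts at a base. These two pairs are distinct because $\alpha\ne\beta$. Define

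$$k_f(c,t)=\frac{s_f}{t}\,m(ts_fa_f,\ cts_fb_f). \tag{29}$$

Let $k_f(c)$ be the limit as $t\downarrow0$ if $\gamma$ is the midpoint, and as $t\to\infty$ otherwise. By Equation 17, the first limit is the average of $a_f$ and $cb_f$. The second is their maximum when $s_f=1$ and their minimum when $s_f=-1$. Each is continuous in $c$.

At $c_0=a_p/b_p$, we have $c_0b_p=a_p$ and $a_q=\alpha a_p<\beta a_p=c_0b_q$. Hence $k_p(c_0)=a_p$ and $k_q(c_0)=\gamma a_p$.

Choose $c$ close to $c_0$ so that $cb_p-a_p$ has the sign of $-\gamma$. Then choose $t$ close to its limiting value, and put $R=k_q(c,t)/k_p(c,t)$. For sufficiently close choices,

$$cb_q>a_q,\qquad R\,(cb_p-a_p)<0,\qquad g_q-Rg_p<0. \tag{30}$$

Set $u=ct$ and

$$\omega_q=\frac{s_q}{e^{us_qb_q}-e^{ts_qa_q}},\qquad \omega_p=\frac{-Rs_p}{e^{us_pb_p}-e^{ts_pa_p}}. \tag{31}$$

Both weights are positive by Equation 30. Use them for the pairs $s_qq$ and $s_pp$ in Lemma A.2. By Equation 16, the two expressions for $K$ differ by $t\,(k_q(c,t)-Rk_p(c,t))=0$. Also, $\Gamma=g_q-Rg_p<0$. The lemma completes the proof of Theorem 3.1. ∎

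### A.4 A small-KL expansion uniform in the reference

Fix a nondeterministic reference and one candidate. Write $B=B_i$, $L=L_i$ and $V_t=\mathrm{RV}_t$. We first show that, at every distance this candidate reaches,

$$\big|G_\rho-\sqrt{2\rho}\,M_{\rm KL}\big|\le13LB\rho. \tag{32}$$

Covariance is half the expected product of gaps between two independent draws. Hence $|M_t|\le LV_t$ and $\mathrm{RV}_0(r_G)\le L^2V_0$. With tildes denoting within-prompt centering under $\pi_t^r$,

$$|V_t'|=|\mathbb E\tilde r^3|\le BV_t,\qquad |M_t'|=|\mathbb E\tilde r_G\tilde r^2|\le LBV_t. \tag{33}$$

Suppose $t\le1/B$ and $\rho=\rho_r(t)$. For $s\le t$, the ratio $V_s/V_0$ lies in $[e^{-tB},e^{tB}]$. So does $2\rho/(t^2V_0)$, since $\rho=\int_0^tsV_s\,ds$. In particular, $t^2V_0\le2e\rho$. Therefore

$$|G_t-tM_0|\le\tfrac12eLBV_0t^2\le e^2LB\rho, \tag{34}$$

$$\big|tM_0-\sqrt{2\rho}\,M_{\rm KL}\big|\le LV_0t\,(e^{tB/2}-1)\le LBV_0t^2\le2eLB\rho. \tag{35}$$

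Since $e^2+2e<13$, Equation 32 holds in this range.

Beyond it, $\rho\ge\rho_r(1/B)\ge V_0/(2eB^2)$. Thus

$$\Big|\frac{dG_\rho}{d\rho}\Big|=\frac{|M_t|}{tV_t}\le LB,\qquad \frac{|M_{\rm KL}|}{\sqrt{2\rho}}\le\sqrt e\,LB. \tag{36}$$

The error grows at rate at most $(1+\sqrt e)LB$, which proves Equation 32 in general.

**Proof of Theorem 4.1.** Put $C=13(L_1B_1+L_2B_2)$. Subtracting the two expansions gives $W(\rho)\le S\sqrt{2\rho}+C\rho$. For references at which $\rho$ is attainable, it also gives

$$\sqrt{2\rho}\,\big(M_{\rm KL}(r_1)-M_{\rm KL}(r_2)\big)\le W(\rho)+C\rho. \tag{37}$$

If instead $r_i$ does not reach $\rho$, then $\rho>\rho_{r_i}(1/B_i)$. This implies $\mathrm{RV}_0(r_G)\le2eL_i^2B_i^2\rho$. By Cauchy–Schwarz, both values of $|M_{\rm KL}|$ are at most $\sqrt{\mathrm{RV}_0(r_G)}$. The left side of Equation 37 is then at most $4\sqrt e\,L_iB_i\rho\le C\rho$.

Equation 37 therefore holds for every nondeterministic reference. Taking the supremum proves Equation 8. The three cases follow from Equation 8 and Theorem 3.1. ∎

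### A.5 The identified interval

**Upper bound.** At matched KL, write $\nu=\sum_q\mu_qq$ as in Lemma A.1(c). By part (b), all these pairs lie in $E_{u/t}$. Parts (a) and (b) give $\mu\cdot a\le0\le\mu\cdot b$. Thus $\mu\in P_{u/t}$, and $-\Delta G_\rho=-\mu\cdot g\le\Lambda$.

**Lemma A.3** (Realizing feasible weights)**.** *Let $\mu\in P_c$ use at most one pair per prompt. Suppose that $\mu\cdot a=0$, or $\mu\cdot b=0$, or every used pair has full weight $w_x$. Then $W^*\ge-\mu\cdot g$.*

*Proof.* Assume $\mu\ne0$. Set $u=ct$ and let $t\to\infty$. Make the reference deterministic at unused prompts. At a used prompt, support it on the two responses of $q=(y\to y')$. Any desired $\pi_1$ on these responses is obtained by taking $\pi_0\propto\pi_1e^{-tr_1}$.

The log-odds of $y'$ under $\pi_2$ exceed those under $\pi_1$ by $H_q=t(cb_q-a_q)>0$. Hence $q$ is crossing, and $\nu=\sum_qn_qq$ with $n_q=w_x(\pi_2(y')-\pi_1(y'))$. Lemma A.1(a) and Equations 17 and 19 give

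$$\frac{\rho_{r_2}(u)-\rho_{r_1}(t)}t=\sum_qn_q\Big(a_q+\frac1t\log\frac{\pi_2(y')}{\pi_1(y')}\Big)+O(1/t). \tag{38}$$

Suppose first that $\mu\cdot a=0$. By scaling $\mu$ with a factor that later increases to one, we may assume $\mu_q<w_x$ for every used pair. Both signs of $a_q$ occur among these pairs. For $s$ in a small interval $[-s_0,s_0]$, obtain $\mu(s)$ by multiplying the weights with $a_q>0$ by $1+s$.

Choose $\pi_1(y)=\mu_q(s)/w_x$. Uniformly in $s$, we have $n_q\to\mu_q(s)$, and the logarithms in Equation 38 remain bounded. Equation 38 therefore converges uniformly to $\mu(s)\cdot a$, which is a positive multiple of $s$. By the intermediate value theorem, for large $t$ the two KL distances are exactly equal at some $s_t$, and $s_t\to0$. At these references, $\Delta G_\rho\to\mu\cdot g$.

The case $\mu\cdot b=0$ follows by exchange symmetry.

In the remaining case, $\mu\cdot a<0<\mu\cdot b$ and every used pair has full weight. For $s\in(0,1)$, give $y'$ log-odds $-sH_q$ under $\pi_1$, and hence $(1-s)H_q$ under $\pi_2$. Uniformly on compact subintervals, $n_q\to w_x=\mu_q$, and Equation 38 converges to

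$$(1-s)\,\mu\cdot a+sc\,\mu\cdot b. \tag{39}$$

This changes sign inside $(0,1)$. The intermediate value theorem again gives exactly matched distances with $\Delta G_\rho\to\mu\cdot g$. ∎

**Lower bound.** Assume $\Lambda>0$, and let $\mu$ be a vertex of some $P_c$ attaining it. Since $\mu\ne0$, we have $c\,\mu\cdot b>\mu\cdot a$. At most one of the constraints $\mu\cdot a\le0$ and $\mu\cdot b\ge0$ is therefore tight.

The remaining constraints define a product of simplices, one per prompt. If neither of the two constraints is tight, $\mu$ is a vertex of this product, and Lemma A.3 applies directly.

If one is tight, $\mu$ lies on a face of the product of dimension at most one. Every prompt except possibly one, $x^*$, then uses at most one pair. By symmetry, suppose $\mu\cdot a=0$, and let $\bar a=\sum_{q\text{ at }x^*}\mu_qa_q$.

If $\bar a=0$, delete all weights at $x^*$. Otherwise, among the pairs used at $x^*$ whose $a_q$ has the sign of $\bar a$, choose one with largest $|a_q|$. Replace all weights at $x^*$ by the weight $\bar a/a_q\le w_{x^*}$ on that pair.

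The new weights $\mu'$ are supported on $E_c$ and satisfy $\mu'\cdot a=0$, so $\mu'\cdot b\ge0$. The objective has changed by at most $2w_{x^*}B_G(x^*)$. Lemma A.3 gives $W^*\ge\Lambda-\delta$.

If every prompt has two responses, $E_c$ contains at most one pair per prompt. No replacement is needed, and $W^*=\Lambda$.

**The values fill an interval.** For a full-support reference, the attainable distances are

$$0<\rho<\min_{i}\ \mathbb E_x\big[-\log\pi_0(\arg\max\nolimits_y r_i(x,y)\mid x)\big]. \tag{40}$$

The upper limit is positive and continuous in $\pi_0$, so these choices of $(\pi_0,\rho)$ form a connected set. By Appendix A.1, their values of $\Delta G_\rho$ form an interval that is dense in the set of all values. Its closure contains zero, by letting $\rho\downarrow0$. Its endpoints are therefore $-W^*$ and $\widetilde W^*$. This proves Theorem 4.2. ∎

### A.6 Regret, common strength, and other optimizers

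**Proof of Corollary 4.3.** Let $D$ be the right side of Equation 14. By linear programming duality, $D$ is the maximum of $-\mu\cdot g$ over nonnegative weights on all pairs, subject to the prompt capacities and $\mu\cdot b\ge0$. Hence $\Lambda\le D$.

Choose a minimizing $\lambda$ and an optimal $\mu$ of least total weight. By complementary slackness, every used pair satisfies $\lambda b_q\ge g_q=a_q$. If $\lambda=0$, all used pairs have $a_q<0$ and lie in $E_c$ for small $c$.

If $\lambda>0$, the used pairs with $\lambda b_q=a_q$ all have the same sign of $b_q$. Otherwise two of their weights could be reduced without changing $\mu\cdot b$ or $\mu\cdot g$. Moving $c$ slightly from $\lambda$ in the direction of that sign puts every used pair in $E_c$.

Finally, $\mu\cdot a=-D\le0$. Thus $\mu\in P_c$ and $\Lambda\ge D$. ∎

**Common strength.** Suppose $M_0(r_2)\ge M_0(r_1)$ under every reference. A reference that is random only on one pair $q$ gives $g_q(b_q-a_q)\ge0$. When $u=t$, every crossing pair has $b_q>a_q$, and hence $g_q\ge0$. Lemma A.1(c) gives $G_t(r_2)\ge G_t(r_1)$.

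**Other optimizers.** For Best-of-$n$, let both candidates select from the same samples. Their choices either coincide or form a disputed pair. The probabilities of these pairs belong to every $P_c$, so the loss is at most $\Lambda$.

Next, suppose $\pi_i=\pi_0\Psi(t_ir_i-\theta_i(x))$ for a common nondecreasing $\Psi$, with $t_i>0$. Suppose also that each $\pi_i$ maximizes expected $r_i$ over a common set of policies. For example, $\chi^2$-regularized optima at equal divergence have this form with $\Psi(z)=z_+$. Monotonicity puts every pair from $\{\pi_2<\pi_1\}$ to $\{\pi_2>\pi_1\}$ in $E_{t_2/t_1}$. Optimality gives the last two inequalities of Equation 11, so the loss is again at most $\Lambda$.

## B Related work

**Static evaluation and changes of reference.** Anonymous (2026) is the closest work and supplies our framework. Its finite certificates are sufficient conditions at one reference, and its stability bound under reweighting concerns the initial effect. Razin et al. (2025) construct RMs whose relative optimization speed depends on the initial policy. Lamparth et al. (2026) show that identical audit measurements can accompany different outcomes under different references. These results show that dependence on the reference is possible. Theorem 3.1 determines, for given scores, whether any reference reverses the matched-KL comparison. It uses all scores on the bank, whereas Anonymous (2026) allows partial observations.

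**Correlation and local gain.** Choi et al. (2026) add a curvature term to the small-KL expansion at a fixed reference, and give the slope identity used in Equation 36. Laidlaw et al. (2025) derive improvement guarantees from correlation under a given reference with $\chi^2$ regularization. Theorem 4.1 is uniform over references. It isolates a loss that persists even when the correlation comparison is favorable at all of them.

**Reward error and regret.** Skalse et al. (2022) study when a proxy never reverses the target's ranking of policies. Dominance instead compares two proxies, both of which may be hackable. Skalse et al. (2024) relate reward distances to worst-case regret up to multiplicative constants. Monteiro Paes et al. (2026) bound utility differences at a common penalty by an $L^2$ reward distance, with a penalty-dependent constant. In the matched-KL setting, Theorem 4.2 and Corollary 4.3 determine the worst case itself up to $\delta$. Kwa et al. (2024) use rare responses to defeat KL regularization under heavy-tailed error. Lemma A.2 also uses rare responses, with fixed bounded scores.

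**Comparisons of objectives and standard tools.** Pratt (1964) compares risk aversion through ratios of utility differences. Schnedler (2006) shows that the value of a performance measure depends on task difficulty as well as on its alignment with the principal's objective. Here the reference policy plays the role of task difficulty.

The proofs use several standard tools. The function $m$ is the logarithm of the identric mean of the two likelihood ratios (Stolarsky, 1975). The reduction in Appendix A.2 is a decomposition into sign-compatible elementary vectors (Rockafellar, 1969). The last two constraints in Equation 11 are revealed-preference inequalities, and the rounding in Appendix A.5 is of Shapley–Folkman type (Starr, 1969).
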